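# A Simpler Analysis of 3/4-Approximation Algorithms for MAX SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that van Zuylen's randomized algorithm for weighted MAX SAT achieves, in expectation, at least $\frac34$ of the optimum of the standard LP relaxation. The proof needs no potential function and no hybrid of the algorithm's solution with an optimal one. We read off a linear upper bound on the objective from the finished run, and evaluate it at two points: an optimal solution and the all-$\frac12$ vector. The same upper bound gives the guarantee of van Zuylen's deterministic LP rounding algorithm. The algorithms and guarantees are known; our contribution is the analysis.

## 1 Introduction

An instance of MAX SAT consists of Boolean variables $x_1,\dots,x_n$ and clauses $C_1,\dots,C_m$ with weights $w_j\ge 0$. Each clause is a disjunction of literals, and the goal is a truth assignment that satisfies as much weight as possible. As usual, we assume that clauses are nonempty and mention each variable at most once. We write $W$ for the total weight and $OPT$ for the optimum.

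Johnson's greedy algorithm [8] has approximation ratio $\frac23$ [4]. Yannakakis [14] and Goemans and Williamson [7] reached $\frac34$ using linear programming. Semidefinite programming does better: see Avidor, Berkovitch and Zwick [1], and the ratio $\frac56$ in a recent preprint of Deng [5].

Poloczek and Schnitger [10] showed that $\frac34$ can be reached by setting the variables one at a time with suitably biased coins. Van Zuylen [13] found much simpler biases and analyzed them with a potential function. She also gave a deterministic rule for rounding an LP solution. Buchbinder, Feldman, Naor and Schwartz [2] obtained a $\frac34$-approximation from their double greedy algorithm for submodular functions. Poloczek, Williamson and van Zuylen [12] simplified that algorithm and showed that it coincides with van Zuylen's. The journal paper [11] adds a deterministic two-pass algorithm. For online algorithms the ratio $\frac34$ is best possible, even when clauses are revealed in full, as Lalani [9] recently showed.

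The simplest analysis that we know is the one in [12] (see also [11]). It follows two processes through the run. One is the midpoint of a lower and an upper bound on the final value. The other is a hybrid assignment, obtained by overwriting an optimal solution with the decisions made so far. The proof bounds the loss from each overwrite, compares it with the gain of the midpoint according to the signs of the two possible gains, and sums over the steps.

Our proof uses neither process. We give every literal a *score*, and observe that van Zuylen's probabilities only ever select a literal whose score is at least that of its negation. In expectation, the scores are the coefficients of a linear upper bound on the objective. With $p(1-p)\le\frac14$, this gives a single inequality that holds at every fractional assignment. Two instances of it read

$$E[SAT]\ \ge\ OPT_{LP}-\tfrac14E[F]\qquad\text{and}\qquad E[SAT]\ \ge\ \tfrac12W+\tfrac14E[F].$$

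Here $SAT$ is the weight satisfied by the algorithm, $OPT_{LP}$ is the LP optimum, and $F$ is a weighted count of literal occurrences. Adding the two inequalities proves the theorem. The comparison with the LP, which is stronger than the comparison with $OPT$, takes no extra work.

Several ingredients have precedents. The two scores of a variable are equal whenever the algorithm randomizes; this identity appears in van Zuylen's proof, and she also describes each step as a zero-sum game [13]. Playing an LP solution against the all-$\frac12$ vector is the idea of Goemans and Williamson [7]. Building an upper bound on the optimum from the run of a greedy algorithm is dual fitting, as used for online matching in [6] and for monotone submodular maximization in [3]. We are not aware of an earlier analysis of this kind for the present algorithm.

Section 2 defines the upper bound, and Section 3 proves the main theorem, which contains Lemma 1 of [13]. Section 4 derives the other two results of [13], its Lemma 3 and Remark 2.

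## 2 Analysis with a Linear Upper Bound

A *fractional assignment* $q$ gives each literal $\ell$ a value $q_\ell\in[0,1]$, with $q_\ell+q_{\bar\ell}=1$. Its value in the standard LP relaxation is

$$LP(q)=\sum_j w_j\min\Big\{1,\sum_{\ell\in C_j}q_\ell\Big\}.$$

Let $q^*$ be a maximizer and let $OPT_{LP}=LP(q^*)$, so that $OPT\le OPT_{LP}\le W$. Let $h$ be the fractional assignment with all values $\frac12$. Sums over $\ell$ range over all $2n$ literals unless indicated otherwise.

Fix any truth assignment. Let $X_\ell$ be $1$ if it makes $\ell$ true and $0$ otherwise, and let $SAT$ be the weight it satisfies. List the literals of each clause in the order of their variables. A clause *reaches* $\ell$ if it contains $\ell$ and all its literals before $\ell$ are false. Define

- $W_\ell$ as the weight of the clauses that reach $\ell$ and have $\ell$ as their last literal;
- $F_\ell$ as the weight of the other clauses that reach $\ell$, and $F=\sum_\ell F_\ell$.

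For $\ell\in\{x_i,\bar x_i\}$, the numbers $W_\ell$ and $F_\ell$ depend only on the values of $x_1,\dots,x_{i-1}$. They are the quantities $W_i,\overline W_i,F_i,\overline F_i$ of [13].

Call a clause *early* if one of its literals other than the last is true. Counting each early clause at its first true literal shows that the early clauses have weight $A=\sum_\ell X_\ell F_\ell$. The remaining clauses are exactly those that reach their last literal, so

$$W=A+\sum_\ell W_\ell,\qquad SAT=A+\sum_\ell X_\ell W_\ell. \tag{1}$$

Our upper bound is the affine function

$$U(q)=A+\sum_\ell q_\ell\big(W_\ell+(1-X_\ell)F_\ell\big).$$

**Lemma 1.** *For every truth assignment, $U(q)\ge LP(q)$ for all fractional assignments $q$, and $U(h)=\frac12(W+F)$.*

*Proof.* An early clause $C_j$ contributes at least $w_j$ to $U(q)$, through $A$. Any other clause $C_j$ is counted in $(1-X_\ell)F_\ell$ for each of its literals but the last, and in $W_\ell$ for the last. It therefore contributes $w_j\sum_{\ell\in C_j}q_\ell$. This proves $U(q)\ge LP(q)$. By (1), $2U(h)=2A+\sum_\ell W_\ell+(F-A)=W+F$. □

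## 3 The Combinatorial Randomized Algorithm

Once $x_1,\dots,x_{i-1}$ are set, we can compute

$$t_i=W_{x_i}+F_{x_i}-W_{\bar x_i},\qquad D_i=F_{x_i}+F_{\bar x_i},\qquad \alpha_i=t_i/D_i.$$

Following [13], when $D_i=0$ we take $\alpha_i=\infty$ if $t_i\ge0$ and $\alpha_i=-\infty$ if $t_i<0$.

**Theorem 2 (van Zuylen [13]).** *For $i=1,\dots,n$, set $x_i$ to true with probability $\min\{1,\max\{0,\alpha_i\}\}$, and to false otherwise. Then*

$$E[SAT]\ \ge\ \tfrac12OPT_{LP}+\tfrac14W\ \ge\ \tfrac34OPT_{LP}\ \ge\ \tfrac34OPT.$$

*Proof.* Let $p_\ell$ be the probability that $\ell$ is made true, given the values of the earlier variables. Define the *score* of $\ell$ as $s_\ell=W_\ell+(1-p_\ell)F_\ell$. Then

$$s_{x_i}-s_{\bar x_i}=t_i-p_{x_i}D_i.$$

If this difference is positive, then $\alpha_i>p_{x_i}$, which forces $p_{x_i}=1$. If it is negative, then $\alpha_i<p_{x_i}$, which forces $p_{x_i}=0$. So for each variable, $p$ puts all its mass on literals of maximum score. Hence every fractional assignment $q$ satisfies

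$$\sum_\ell q_\ell s_\ell\ \le\ \sum_\ell p_\ell s_\ell\ \le\ \sum_\ell p_\ell W_\ell+\tfrac14F,$$

where the second step is $p_\ell(1-p_\ell)\le\frac14$.

Fix $q$, add $A$ to the two outer expressions, and take expectations. Since $W_\ell$ and $F_\ell$ are determined by the earlier variables, replacing $p_\ell$ by $X_\ell$ changes neither expectation. By the definition of $U$ and by (1), we obtain

$$E[U(q)]\ \le\ E[SAT]+\tfrac14E[F]. \tag{2}$$

By Lemma 1, the choices $q=q^*$ and $q=h$ give

$$\begin{aligned}
OPT_{LP}&\le E[SAT]+\tfrac14E[F],\\
\tfrac12W+\tfrac12E[F]&\le E[SAT]+\tfrac14E[F].
\end{aligned}$$

Their sum is $OPT_{LP}+\frac12W\le 2E[SAT]$. Finally, $W\ge OPT_{LP}\ge OPT$. □

Both instances of (2) can be tight at once. For the four two-literal clauses on $x_1,x_2$ with unit weights, every run has $SAT=3$ and $F=4$, while $OPT_{LP}=W=4$.

## 4 The Deterministic LP Rounding Algorithm

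The proof of Theorem 2 is complete, and we turn to the other two rules of [13]. For these we merge the two evaluations of $U$ into one. Let $y=\frac12(q^*+h)$, so that $y_\ell=\frac14+\frac12q^*_\ell\in[\frac14,\frac34]$. This is the linear rounding function of [7]. We abbreviate $y_i=y_{x_i}$ and $q_i^*=q^*_{x_i}$.

Consider any truth assignment. Since $U$ is affine, Lemma 1 gives $U(y)\ge\frac12OPT_{LP}+\frac14(W+F)$. By (1), $U(y)-SAT$ is a sum of one term $c_i$ per variable. If $\ell$ is the false literal of $x_i$, this term is $y_\ell(W_\ell+F_\ell-W_{\bar\ell})$, that is,

$$c_i=\begin{cases}y_i\,t_i&\text{if $x_i$ is false,}\\ (1-y_i)(D_i-t_i)&\text{if $x_i$ is true.}\end{cases}$$

As $F=\sum_iD_i$, we conclude that

$$SAT\ \ge\ \tfrac12OPT_{LP}+\tfrac14W+\sum_i\big(\tfrac14D_i-c_i\big). \tag{3}$$

Up to a factor of $4$, the summands are the expressions that van Zuylen obtains from her potential function in inequality (4) of [13].

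It now suffices to keep $c_i\le\frac14D_i$, at least in expectation. Both rules below set $x_i$ to false when $\alpha_i\le0$ and to true when $\alpha_i\ge1$. In these cases $t_i\le0$ or $t_i\ge D_i$, respectively, so $c_i\le0$. We therefore only need to consider $0<\alpha_i<1$, where $c_i=y_i\alpha_iD_i$ if $x_i$ is false and $c_i=(1-y_i)(1-\alpha_i)D_i$ if $x_i$ is true.

**Theorem 3 (van Zuylen [13]).** *Given an optimal LP solution $q^*$, for $i=1,\dots,n$ set $x_i$ to true if $\alpha_i\ge1$, or if $0<\alpha_i<1$ and $q_i^*\ge(1-\alpha_i)/(2\alpha_i)$. Otherwise set it to false. Then $SAT\ge\frac12OPT_{LP}+\frac14W\ge\frac34OPT_{LP}$.*

*Proof.* For $0<\alpha_i<1$, the condition on $q_i^*$ says exactly that $y_i\alpha_i\ge\frac14$. If it fails, then $x_i$ is false and $c_i\le\frac14D_i$. If it holds, then $x_i$ is true, and $y_i(1-y_i)\,\alpha_i(1-\alpha_i)\le\frac1{16}$ gives $(1-y_i)(1-\alpha_i)\le\frac14$. Again $c_i\le\frac14D_i$, and (3) applies. □

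**Remark 4 (van Zuylen [13]).** The bound of Theorem 2 also holds if $x_i$ is set to false when $\alpha_i\le\frac13$, to true when $\alpha_i\ge\frac23$, and to true with probability $\alpha_i$ in between.

*Proof.* If $0<\alpha_i\le\frac13$ or $\frac23\le\alpha_i<1$, then $c_i\le\frac34\cdot\frac13D_i=\frac14D_i$. In between, the expectation of $c_i$ given the earlier variables is

$$(1-\alpha_i)\,y_i\alpha_iD_i+\alpha_i(1-y_i)(1-\alpha_i)D_i=\alpha_i(1-\alpha_i)D_i\le\tfrac14D_i.$$

Take expectations in (3). □

## 5 Conclusion and Future Directions

The proof of Theorem 2 uses only one property of the probabilities: each variable is set according to the larger of its two scores. The rest is a count of the clauses and the inequality $p(1-p)\le\frac14$. The count relies on the structure of disjunctions, so we have not reproved the guarantee of double greedy [2] for general submodular functions. It would be interesting to know whether a linear upper bound gives an equally short proof there. One may also ask whether such bounds help when the variables arrive in random order, where Lalani [9] asks if $\frac34$ can be beaten with full clause information.

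## References

1. Avidor, A., Berkovitch, I., Zwick, U.: Improved approximation algorithms for MAX NAE-SAT and MAX SAT. In: WAOA 2005. LNCS, vol. 3879, pp. 27–40. Springer (2006)
2. Buchbinder, N., Feldman, M., Naor, J., Schwartz, R.: A tight linear time (1/2)-approximation for unconstrained submodular maximization. In: FOCS 2012, pp. 649–658 (2012)
3. Chakrabarty, D., Cote, L.: A primal-dual analysis of monotone submodular maximization. arXiv:2311.07808 (2023)
4. Chen, J., Friesen, D.K., Zheng, H.: Tight bound on Johnson's algorithm for maximum satisfiability. J. Comput. Syst. Sci. 58, 622–640 (1999)
5. Deng, B.: A 5/6-approximation algorithm for general weighted MAX-SAT. arXiv:2612.14603 (2026)
6. Devanur, N.R., Jain, K., Kleinberg, R.D.: Randomized primal-dual analysis of RANKING for online bipartite matching. In: SODA 2013, pp. 101–107 (2013)
7. Goemans, M.X., Williamson, D.P.: New 3/4-approximation algorithms for the maximum satisfiability problem. SIAM J. Discrete Math. 7(4), 656–666 (1994)
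8. Johnson, D.S.: Approximation algorithms for combinatorial problems. J. Comput. Syst. Sci. 9, 256–278 (1974)
9. Lalani, A.K.: Randomized online MAX-SAT cannot beat 3/4 even with full clause information. arXiv:2612.03234 (2026)
10. Poloczek, M., Schnitger, G.: Randomized variants of Johnson's algorithm for MAX SAT. In: SODA 2011, pp. 656–663 (2011)
11. Poloczek, M., Schnitger, G., Williamson, D.P., van Zuylen, A.: Greedy algorithms for the maximum satisfiability problem: simple algorithms and inapproximability bounds. SIAM J. Comput. 46(3), 1029–1061 (2017)
12. Poloczek, M., Williamson, D.P., van Zuylen, A.: On some recent MAX SAT approximation algorithms. arXiv:1308.3405 (2013)
13. van Zuylen, A.: Simpler 3/4-approximation algorithms for MAX SAT. In: WAOA 2011. LNCS, vol. 7164, pp. 188–197. Springer (2012)
14. Yannakakis, M.: On the approximation of maximum satisfiability. J. Algorithms 17, 475–502 (1994)
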